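# One Softmax Attention Layer Has a Square-Root Curse of Dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how large one attention-only layer must be to approximate generalized additive models $\varphi(\sum_i g_i(x_i))$ of a $d$-dimensional token to error $\epsilon\le d^{-O(1)}$. With bounded values, the optimal trade-off between $H$ heads and $n$ tokens is
$$\log H\cdot\log n=\Theta\big(d\log^2(1/\epsilon)\big),$$
so the smallest layer has size $\epsilon^{-\Theta(\sqrt d)}$. The lower bound holds for one explicit function, at any temperature, head rank and embedding dimension. Two layers, with one head each and $4d+1$ tokens, approximate the same function with polynomial weights. The main tool is a new bound for oscillatory integrals over high-dimensional polytopes. It also gives a depth separation for maxout networks of arbitrary rank.

## 1 Introduction

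We study the cost of universal approximation with attention alone. We find the optimal exchange rate between heads and tokens in one layer, and we prove that a second layer saves a factor exponential in $\sqrt d$.

Hu et al. (2025) showed that softmax attention is universal without feed-forward layers. Their device is *interpolation selection*: tokens serve as anchors, and each head selects one of them. With $n$ anchors and $H$ heads, one layer approximates a truncated linear function to error $O(1/(nH))$. Their universal approximator adds a second layer or a second softmax. Liu et al. (2025) then showed that one layer is already universal after suitable linear preprocessing.

This leaves two questions. Are heads and anchors interchangeable, as the product $nH$ suggests? And does the second layer buy anything?

We answer both by replacing the linear function inside the truncation with a cubic one:
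$$f_d(x)=\mathrm{ReLU}\Big(\sum_{i=1}^d x_i^3-\frac d4\Big),\qquad x\in[0,1]^d.$$
The sizes needed for error $\epsilon\le d^{-72}$ are as follows. Size counts the magnitude of the values as well as the number of units (Definition 2.2).

| Model | Size needed for $f_d$ |
|---|---|
| One hidden ReLU layer | $\epsilon^{-\Omega(d)}$ |
| One attention layer | $\epsilon^{-\Theta(\sqrt d)}$ |
| Two attention layers, one head each | $\mathrm{poly}(d/\epsilon)$ |

The middle row is the difficult one. Classical depth separations use the fact that a neuron sees a single direction. A head with more than $d$ anchors sees every direction, and a head with enough anchors is universal by itself.

**Contributions.**

- **A Sharp Head–Anchor Trade-off.** With $n=\epsilon^{-k}$ tokens and values in $[-1,1]$, the number of heads needed for generalized additive models is $\epsilon^{-\Theta(d/k)}$. This holds from $k=3$ up to a constant multiple of $d$ (Theorem 3.1).

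- **An Oscillatory Integral Bound for Polytopes.** A polytope has exponentially small correlation with a quadratic phase, even when its number of facets far exceeds the frequency (Theorem 3.2).

- **An Exponential Depth Separation.** Two heads in series approximate $f_d$ at polynomial cost (Theorem 3.3). The one-layer lower bound survives the sequence-wise linear maps of Hu et al. (Theorem 4.1).

- **The Role of Large Values.** One layer with polynomially many heads and tokens does approximate $f_d$, but only with exponentially large values (Theorem 3.4). So the values must be counted in the size.

**Roadmap of Theoretical Results.** Section 3.1 states the trade-off, Section 3.2 develops the lower bound, and Section 3.3 gives the two ways around it. Section 4 applies the method to other models. Appendix C contains all remaining proofs.

**Related Work.** Appendix B compares our results with earlier ones and lists the ideas we borrow.

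## 2 Preliminaries

**Notation.** Let $\Omega=[0,1]^d$ and $S(x)=\sum_i x_i^3$. The imaginary unit is $\mathrm i$. Norms of functions are taken on $\Omega$ with Lebesgue measure. A polytope is a bounded intersection of finitely many closed halfspaces. We write $|Q|$ for the volume of $Q$ in the affine space under discussion, and a point has zero-dimensional volume $1$. The symbol $C_0$ denotes an absolute constant that may change from line to line.

**Attention Layer.** Let $X\in[0,1]^{d\times n}$ have the tokens as its columns, with $n\ge2$.

**Definition 2.1 (Attention Layer).** Let $Z=A(X)=LX+E$ be a token-wise linear embedding with positional encoding $E$. Set
$$\mathrm{Attn}(Z)=\sum_{h=1}^H W_V^{(h)}Z\,\mathrm{Softmax}\big((W_K^{(h)}Z)^\top W_Q^{(h)}Z\big),$$
where Softmax acts on columns. We consider one output row. All other dimensions are arbitrary.

It is convenient to view the layer from a single token.

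**Definition 2.2 (Heads, Layers and Size).** A *head* with $n$ tokens and value bound $B\ge1$ is a function
$$x\mapsto\sum_{j=1}^n v_j(x)\,\mathrm{Softmax}\big(z_1(x),\dots,z_n(x)\big)_j,\qquad x\in\Omega.$$
Here $z_1$ is a polynomial of degree at most two, $z_2,\dots,z_n$ are affine, and the $v_j$ are affine with $|v_j|\le B$ on $\Omega$. The coefficients of the logits $z_j$ are unrestricted.

An *anchor head* has affine logits and constant values. An *$(H,n,B)$-layer* is a sum of $H$ heads, and its *size* is $HnB$. An *anchor layer* is a sum of anchor heads.

**Lemma 2.1 (Equivalence of the Two Views).**

1. Fix all tokens but the first. Then the first output of $\mathrm{Attn}\circ A$ is an $(H,n,B)$-layer, for any $B\geq 1$ that bounds the entries of all $W_V^{(h)}A(X)$.
2. For every anchor layer $F$, some $\mathrm{Attn}\circ A$ with the same $H,n,B$ applies $F$ to each token.

*Proof.* For the first claim, the query is affine in the first token, and every key except its own is constant.

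For the second, use the embedding $A(X)=[X;I_n]$ of Hu et al. (2025, Theorem 3.2). Let $W_Q^{(h)}$ send a token $x$ to $(x,1)$. Let $W_K^{(h)}$ and $W_V^{(h)}$ read the logit coefficients and the values from the identity block. ∎

Our lower bound holds for all layers, and our constructions use only anchor layers.

## 3 Main Theory

### 3.1 Heads and Anchors Trade Off through the Product of Their Logarithms

**Definition 3.1 (Generalized Additive Models).** The class $\mathcal G_d$ consists of the functions $\varphi(\sum_i g_i(x_i))$ on $\Omega$, where $\varphi:\mathbb R\to\mathbb R$ is $1$-Lipschitz, each $g_i$ is $3$-Lipschitz, and $\varphi(0)=g_i(0)=0$.

In particular $f_d\in\mathcal G_d$.

**Theorem 3.1 (Head–Anchor Trade-off).** There are absolute constants $c,C,d_0>0$ such that the following holds for $d\ge d_0$ and $0<\epsilon\le d^{-72}$.

1. **Lower bound.** Let $k\ge1$ and $n\le\epsilon^{-k}$. If an $(H,n,B)$-layer $F$ satisfies $\|F-f_d\|_{L_1}\le\epsilon$, then
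$$HB\ge\epsilon^{\,2-cd/k}.$$
2. **Upper bound.** Let $3\le k\le d$ and $n\ge\epsilon^{-k}$. For every $f\in\mathcal G_d$ there is an anchor layer $F$ with $n$ tokens and $B=1$ such that $\|F-f\|_{L_\infty}\le\epsilon$ and
$$H\le\epsilon^{-Cd/k}.$$

Our proof gives $c=1/12288$ and $C=123$. We have not optimized any constant.

**Corollary 3.1.1 (Square-Root Curse).** Let $H^*(n,\epsilon)$ be the least number of heads that approximates $f_d$ to error $\epsilon$ with $B=1$, in either $L_1$ or $L_\infty$. For $d,\epsilon$ as above and $\epsilon^{-3}\le n\le\epsilon^{-cd/4}$,
$$\log H^*(n,\epsilon)\cdot\log n=\Theta\big(d\log^2(1/\epsilon)\big).$$
Over all $H,n,B$, the least size of a layer with error $\epsilon$ is $\epsilon^{-\Theta(\sqrt d)}$. Both statements also hold for the worst case over $\mathcal G_d$.

*Proof.* For the first claim take $k=\log n/\log(1/\epsilon)$. For the second take $k=\sqrt d$, and note that a layer with $n>\epsilon^{-\sqrt d}$ is already large enough. ∎

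**Remark 3.1 (Sequence-to-Sequence Form).** The theorem also describes the map that applies $f_d$ to every token. Suppose that the first output has $L_1$ error at most $\epsilon$ over whole sequences. Then some choice of the other tokens gives error at most $\epsilon$ on $\Omega$, and Lemma 2.1 applies.

*Proof Sketch (Upper Bound).* Split the coordinates into $O(d/k)$ blocks of size about $k/3$. On each block, the inner sum is close to a difference of two convex functions with $\epsilon^{-O(k)}$ affine pieces. One head tests whether all these convex functions lie below given thresholds. A signed sum over $\epsilon^{-O(d/k)}$ threshold vectors recovers $f$. The details are in Appendix C.3. ∎

### 3.2 Polytopes Do Not Correlate with Curved Phases

A hard selection head partitions $\Omega$ into polytopes, one for each anchor. The next theorem says that these cells cannot follow a rapidly oscillating function with curved level sets.

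**Theorem 3.2 (Oscillatory Integrals over Polytopes).** Let $\Phi$ be a real quadratic polynomial on $\mathbb R^D$ with $\nabla^2\Phi\succeq\lambda I$ or $\nabla^2\Phi\preceq-\lambda I$, where $\lambda>0$. Let $Q$ be a polytope defined by at most $m$ inequalities. Then for every $\theta\in(0,1)$,
$$\Big|\int_Q e^{\mathrm i\Phi}\Big|\le\Big(\frac{8D^2(m+D)^\theta}{\sqrt\lambda}\Big)^{\theta D}|Q|^{1-\theta}.$$

**Remark 3.2 (The Exponents).** The number of facets enters as $m^{\theta^2D}$, while the frequency enters as $\lambda^{-\theta D/2}$. Suppose that $m=\lambda^k$ and that $\lambda$ is at least a large power of $D$. Taking $\theta$ to be a small multiple of $1/k$ gives decay $\lambda^{-\Omega(D/k)}$. This is the source of the exponent $d/k$. The factor $|Q|^{1-\theta}$ also matters: summing over the $n$ cells of a partition costs only $n^\theta$.

*Proof Sketch.* We remove one dimension at a time. If $Q$ is thin in some direction, we slice across that direction and gain from Hölder's inequality. Otherwise $Q$ contains a ball of comparable radius, so its surface area is controlled by its volume. We then integrate by parts onto the facets and gain $\lambda^{-1/2}$. The details are in Appendix C.1. ∎

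*Proof Sketch (Lower Bound of Theorem 3.1).* We test both $F$ and $f_d$ against $e^{\mathrm iKS}$, with $K=\epsilon^{-1/3}$.

**Step 1: Cubic Phases.** Weyl differencing extends Theorem 3.2 to the phase $KS+q$, uniformly over quadratic polynomials $q$.

**Step 2: Quadratic Cuts.** This uniformity lets us cut a polytope by a quadric. The cut accounts for the attention of a token to itself.

**Step 3: Softmax Heads.** At any temperature, a softmax head is exactly an average of hard heads with random biases. So its correlation with $e^{\mathrm iKS}$ is tiny.

**Step 4: The Target.** The kink of the ReLU gives $f_d$ a correlation of order $d^{-1/2}K^{-2}$.

The details are in Appendix C.2. ∎

### 3.3 Depth or Very Large Values Remove the Curse

**Theorem 3.3 (Two Heads in Series).** For $d\ge1$ and $0<\epsilon\le1$, there are anchor heads $F_1:\Omega\to\mathbb R$ with $4d+1$ anchors and $F_2:\mathbb R\to\mathbb R$ with three anchors such that
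$$\|F_2\circ F_1-f_d\|_{L_\infty}\le\epsilon.$$
All their weights are $O(d^8/\epsilon^4)$.

By Lemma 2.1, this is a network $\mathrm{Attn}\circ A_2\circ\mathrm{Attn}\circ A_1$ with one head per layer.

**Theorem 3.4 (One Layer with Unbounded Values).** For $d\ge1$ and $0<\epsilon\le1$, some anchor layer with $n=4d+1$ and $H=O(d^2/\epsilon^2)$ approximates $f_d$ uniformly to error $\epsilon$.

In the range of Theorem 3.1, every such layer must have $B\ge\epsilon^{-\Omega(d)}$.

*Proof Sketch.* A dominant anchor keeps the softmax denominator near $1$, and finite differences of exponentials produce $x_i^3$. A second head then applies the ReLU. Alternatively, finite differences across parallel heads produce a polynomial approximation of the ReLU. The details are in Appendix C.4. ∎

## 4 Applications

Hu et al. also allow linear maps that mix tokens before and after the attention. These maps do not remove the curse.

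**Theorem 4.1 (Sequence-Wise Linear Maps).** Let $d,\epsilon$ be as in Theorem 3.1. Let $X\in[0,1]^{d\times n_0}$, and let $Z=LXR+E$ have $n$ columns. Consider the first entry of
$$\sum_{h=1}^H W_V^{(h)}Z\,\mathrm{Softmax}\big((W_K^{(h)}Z)^\top W_Q^{(h)}Z\big)W_O^{(h)}.$$
Let $B\ge1$ bound, in absolute value, every product of an entry of $W_V^{(h)}Z$ with an entry of $W_O^{(h)}$. If this output is within $\epsilon$ of $f_d(X_{:,1})$ in $L_1([0,1]^{d\times n_0})$, then $HnB\ge\epsilon^{-\Omega(\sqrt d)}$.

The separation also holds at constant accuracy, for a bounded target with polynomial Lipschitz constant.

**Theorem 4.2 (Constant Accuracy).** For large $d$, every layer within $1/4$ of $\cos(d^{24}S)$ in $L_1$ has size $d^{\Omega(\sqrt d)}$. Two anchor heads in series, with $\mathrm{poly}(d)$ anchors and weights, achieve uniform error $1/4$.

Finally, the method applies to maxout networks (Goodfellow et al., 2013).

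**Theorem 4.3 (Maxout Networks of Arbitrary Rank).** Let $F=\sum_{h\le H}a_h\max_{j\le n}\ell_{hj}$, where the $\ell_{hj}$ are affine and $|a_h\ell_{hj}|\le B$ on $\Omega$, with $B\ge1$. Then the lower bound of Theorem 3.1 holds for $F$. In particular, error $\epsilon$ for $f_d$ requires $HnB\ge\epsilon^{-\Omega(\sqrt d)}$.

The case $n=2$, $k=1$ gives the first row of the table in Section 1. In contrast, piecewise linear interpolation of $x_i^3$ gives a network of polynomial size with two hidden ReLU layers.

Appendix C.5 proves these three theorems.

## 5 Discussion and Conclusion

For generalized additive models, the power of one layer is governed by $\log H\cdot\log n$. For a fixed budget $Hn$, the best choice therefore makes $\log H$ and $\log n$ comparable. Even that choice is exponentially worse than adding one more layer.

**Connecting to Practical Attention.** Rotary encodings, relative position biases, masks and prefix tokens all preserve the form in Definition 2.2. A skip connection counts as one more head. The keys and values of the other tokens may come from any network that does not read the query token. So the lower bound also covers cross-attention to a learned memory.

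**Limitation and Future Work.** Our constants make the results asymptotic. The lower bound concerns continuous tokens and a linear readout. It does not cover layer normalization, or a feed-forward block or extra softmax after the layer. It also does not cover preprocessing that puts many independent quadratic forms into the logits of one head. We do not know whether some two-layer network of polynomial size needs one-layer size $\epsilon^{-\Omega(d)}$.

# Supplementary Material

## A Table of Notation

| Symbol | Meaning |
|---|---|
| $d,\ n,\ H,\ B$ | Token dimension, number of tokens, number of heads, value bound |
| $k$ | Trade-off parameter, with $n\approx\epsilon^{-k}$ |
| $S,\ f_d$ | $\sum_i x_i^3$ and $\mathrm{ReLU}(S-d/4)$ |
| $K$ | Frequency of the test function $e^{\mathrm iKS}$ |
| $m,\ \theta$ | Number of inequalities defining a polytope, and Hölder exponent |

## B Related Work

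**Approximation by Attention.** The anchor model and the question of trading heads for anchors come from Hu et al. (2025). Liu et al. (2025) interpret a head as a max-affine partition. Gu et al. (2026) simulate maxout networks by Transformers. De Feo (2026) obtains Sobolev rates for Transformers with feed-forward layers, which are optimal under continuous parameter selection. Our lower bound concerns one explicit function and allows any choice of parameters.

**Lower Bounds for One Layer.** Sanford et al. (2023) prove polynomial lower bounds by communication complexity. Amsel et al. (2024) prove exponential lower bounds for heads of low rank, on targets that one full-rank head computes. One of their bounds concerns the same product of heads and value norm that we use.

Yu et al. (2025, 2026) prove parameter lower bounds, and a depth separation, when there are fewer heads than the sequence length or the intrinsic dimension of the task. Their model includes a feed-forward block.

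Rajaraman et al. (2026) determine the head complexity of parity and prove an exponential bound for most Boolean functions by counting. They ask for an explicit function that forces depth. We give one for real inputs and bounded values, which does not settle their Boolean, unbounded-precision question.

**Depth Separation and Polytopes.** Eldan and Shamir (2016) and Daniely (2017) separate one hidden layer from two. Their arguments need each unit to depend on few directions. Surface-area bounds for polytopes (Klivans et al., 2008) give correlation bounds that are only inverse polynomial in the frequency. De et al. (2024) bound the number of facets of a single polytope that approximates a convex set. We need to handle signed sums of polytopes.

**Borrowed Ideas.**

- Deriving a size bound from a correlation bound is the discriminator method of Hajnal et al. (1993).
- Integration by parts and Weyl differencing are classical. Theorem 3.2 is a relative of van der Corput's lemma (Stein, 1993).
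- Passing from a polytope to its facets is standard for Fourier transforms (Brandolini et al., 1997).
- The thin-or-fat alternative resembles the one in Lenstra (1983). Paying for lost dimensions with volume resembles the density-restoring partitions of Göös et al. (2017).
- The Gumbel representation of softmax is classical (Yellott, 1977).
- The block construction follows the depth-three circuits of size $2^{O(\sqrt d)}$ for parity (see Paturi et al., 1999).
- Taking finite differences in the weights is standard in network approximation (Pinkus, 1999).

## C Proofs of Main Text

We use three published results.

- **John (1948).** Every convex body in $\mathbb R^r$ contains an ellipsoid whose $r$-fold dilation about its center contains the body.
- **Carbery and Wright (2001, Theorem 8).** Let $P$ be a convex body. Let $q$ be a polynomial of degree at most two such that $|q|$ has average $1$ on $P$. Then $|\{x\in P:|q(x)|\le\alpha\}|\le C_0\sqrt\alpha\,|P|$ for all $\alpha>0$.
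- **Gnedenko's local limit theorem** (Petrov, 1975, Chapter VII). Consider standardized sums of i.i.d. variables with finite positive variance. If one of the sums has a bounded density, then the densities converge uniformly to the standard normal density.

### C.1 Proof of Theorem 3.2

By conjugation, assume $\nabla^2\Phi\succeq\lambda I$. Put
$$w=8D^2(m+D)^\theta/\sqrt\lambda.$$
We prove the following claim by induction on $r=0,\dots,D$. If $Q$ is a polytope in an $r$-dimensional affine subspace, defined there by at most $m+D-r$ inequalities, then
$$\Big|\int_Q e^{\mathrm i\Phi}\Big|\le w^{\theta r}|Q|^{1-\theta}.\tag{1}$$
The case $r=D$ is the theorem. The claim is trivial if $r=0$ or $|Q|=0$. So let $r\ge1$ and $|Q|>0$.

**Case 1: $Q$ has width at most $w$ in some direction of the subspace.** Let $Q_s$ be the slices orthogonal to this direction, with $s$ in an interval $J$ of length at most $w$. The induction hypothesis and Hölder's inequality give
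$$\Big|\int_Q e^{\mathrm i\Phi}\Big|\le w^{\theta(r-1)}\int_J|Q_s|^{1-\theta}\,ds\le w^{\theta(r-1)}\,w^\theta|Q|^{1-\theta}.$$

**Case 2: every width of $Q$ exceeds $w$.** By John's theorem, $Q$ contains a ball of radius $w/(2r)$. Decompose $Q$ into cones over its facets, with apex at the center of this ball. This gives $|Q|\ge\frac{w}{2r^2}|\partial Q|$, and so
$$|\partial Q|\le2D^2|Q|/w.\tag{2}$$

Fix a unit vector $v$ parallel to the subspace. Let $\alpha=\partial_v^2\Phi\ge\lambda$ and $t(x)=\partial_v\Phi(x)/\alpha$. The function $t$ is affine and $\partial_vt=1$. With $\omega=e^{\mathrm i\pi/4}$, define
$$a(t)=-\omega\int_0^\infty\exp\big(\mathrm i\omega\alpha tu-\alpha u^2/2\big)\,du.$$
Since $\omega^2=\mathrm i$,
$$a'(t)+\mathrm i\alpha t\,a(t)=-\int_0^\infty\partial_u\exp\big(\mathrm i\omega\alpha tu-\alpha u^2/2\big)\,du=1.$$
Hence $\partial_v\big[a(t(x))e^{\mathrm i\Phi(x)}\big]=e^{\mathrm i\Phi(x)}$.

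Since $\operatorname{Re}(\mathrm i\omega)=-1/\sqrt2$, we have $a(t)\to0$ as $t\to+\infty$, and
$$\int_0^\infty|a'(t)|\,dt\le\int_0^\infty\!\!\int_0^\infty\alpha u\,e^{-\alpha tu/\sqrt2-\alpha u^2/2}\,dt\,du=\sqrt{\pi/\alpha}.\tag{3}$$
In particular, $a(t)=-\int_0^\infty\mathbf 1[t\le s]\,a'(s)\,ds$ for $t\ge0$.

Let $Q_+=Q\cap\{t\ge0\}$. If it has volume zero, it contributes nothing. Otherwise let $T$ range over its facets, with outer unit normals $\nu_T$. The divergence theorem gives
$$\int_{Q_+}e^{\mathrm i\Phi}=-\sum_T(v\cdot\nu_T)\int_0^\infty a'(s)\Big(\int_{T\cap\{t\le s\}}e^{\mathrm i\Phi}\Big)ds.$$

The polytope $Q_+$ is defined by at most $m+D-r+1$ inequalities, so it has at most $m+D$ facets. In the hyperplane of $T$, one of these inequalities becomes an identity, and the condition $t\le s$ adds one. So the induction hypothesis applies to $T\cap\{t\le s\}$. With (3) and Hölder's inequality, we get
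$$\Big|\int_{Q_+}e^{\mathrm i\Phi}\Big|\le\sqrt{\pi/\lambda}\;w^{\theta(r-1)}\sum_T|T|^{1-\theta}\le\sqrt{\pi/\lambda}\;w^{\theta(r-1)}(m+D)^\theta|\partial Q_+|^{1-\theta}.$$

Surface area is monotone under inclusion of convex bodies, so $|\partial Q_+|\le|\partial Q|$. Replacing $v$ by $-v$ gives the same bound on $Q\cap\{t\le0\}$. Adding the two bounds and using (2),
$$\Big|\int_Q e^{\mathrm i\Phi}\Big|\le\frac{4\sqrt\pi\,D^2(m+D)^\theta}{w\sqrt\lambda}\;w^{\theta r}|Q|^{1-\theta}.$$
The fraction equals $\sqrt\pi/2<1$, which proves (1). ∎

### C.2 Proof of the Lower Bound in Theorem 3.1

Throughout this subsection, assume
$$d\ge64,\qquad K\ge d^{24},\qquad k\ge1,\qquad n\le K^{3k}.$$
Set
$$m=n+2d+1,\qquad\theta=\frac1{32k},\qquad\eta=K^{-\theta d/64}.$$
Then $m+d\le K^{4k}$, so $(m+d)^\theta\le K^{1/8}$. Call a polytope *admissible* if it lies in $\Omega$ and is defined by at most $m$ inequalities.

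**Lemma C.1 (Cubic Phases).** For admissible $P$ and any real polynomial $q$ of degree at most two,
$$\Big|\int_Pe^{\mathrm i(KS+q)}\Big|\le\sqrt2\,\eta\,|P|^{1-\theta}.$$

*Proof.* Write $\Psi=KS+q$ and $P_y=P\cap(P-y)$. Then
$$\Big|\int_Pe^{\mathrm i\Psi}\Big|^2=\int_{[-1,1]^d}I(y)\,dy,\qquad I(y)=\int_{P_y}e^{\mathrm i(\Psi(x+y)-\Psi(x))}dx.$$
The polytope $P_y$ is admissible, since it is defined with the same normal vectors as $P$. Also $\int|P_y|\,dy=|P|^2$. By Hölder's inequality, every measurable set $Y$ of shifts satisfies
$$\int_Y|P_y|^{1-\theta}dy\le|Y|^\theta|P|^{2(1-\theta)}.\tag{4}$$
The phase of $I(y)$ is quadratic in $x$, with Hessian $6K\operatorname{diag}(y)$ whatever $q$ is. Call $y$ *good* if at least $d/2$ of its coordinates have absolute value at least $K^{-1/4}$.

**Good shifts.** Choose $D=\lceil d/4\rceil$ of these coordinates with the same sign. Apply Theorem 3.2 in the corresponding variables, with $\lambda=6K^{3/4}$ and the other variables fixed. The base of the exponential in that theorem is at most
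$$4d^2K^{1/8}K^{-3/8}\le K^{-1/8}/16.$$
Now integrate over the other variables, which range over a unit cube, and use Jensen's inequality. This gives
$$|I(y)|\le\big(K^{-1/8}/16\big)^{\theta d/4}|P_y|^{1-\theta}=2^{-\theta d}\eta^2|P_y|^{1-\theta}.$$
By (4), the good shifts contribute at most $\eta^2|P|^{2(1-\theta)}$.

**Other shifts.** A union bound over the set of small coordinates shows that these shifts have total volume at most
$$2^d\cdot2^dK^{-d/8}\le K^{-d/32}.$$
We have $|I(y)|\le|P_y|\le|P_y|^{1-\theta}$. By (4), they also contribute at most $\eta^2|P|^{2(1-\theta)}$. ∎

**Lemma C.2 (Quadratic Cuts).** Let $P$ and $q$ be as above. Let $v$ be affine with $|v|\le B$ on $\Omega$, and suppose that $P$ is defined by at most $m-1$ inequalities. Then
$$\Big|\int_{P\cap\{q\ge0\}}v\,e^{\mathrm iKS}\Big|\le C_0B\sqrt\eta\,|P|^{1-\theta}.$$

*Proof.* We have
$$v=\int_0^B\big(\mathbf 1[v\ge s]-\mathbf 1[v\le-s]\big)\,ds.$$
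Each level set adds one inequality and does not increase the volume. So it suffices to treat $v=B=1$ for every admissible $P$.

We may assume $|P|>0$. If $q=0$, use Lemma C.1. Otherwise rescale $q$ so that $|q|$ has average $1$ on $P$. Almost everywhere, $\mathbf 1[q\ge0]=(1+\operatorname{sgn}q)/2$. Define
$$\sigma(u)=\frac2\pi\int_\eta^{\eta^{-2}}\frac{\sin(tu)}t\,dt.$$
The same integral over $(0,\infty)$ equals $\operatorname{sgn}u$. Estimating the two omitted ranges gives
$$|\sigma(u)-\operatorname{sgn}u|\le\eta|u|+C_0\min\{1,\eta^2/|u|\}.$$
Split $P$ according to whether $|q|\le\eta$, and apply the Carbery–Wright inequality. We obtain
$$\int_P|\sigma(q)-\operatorname{sgn}q|\le C_0\sqrt\eta\,|P|.$$
Lemma C.1, applied to $\pm tq$, gives
$$\Big|\int_P\sigma(q)e^{\mathrm iKS}\Big|\le C_0\,\eta\log(1/\eta)\,|P|^{1-\theta}.$$
Lemma C.1 also bounds the contribution of the constant $1/2$. Since $|P|\le1$ and $\eta\log(1/\eta)\le\sqrt\eta$, the lemma follows. ∎

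**Lemma C.3 (Softmax Heads).** Every head $g$ with $n$ tokens and value bound $B$ satisfies
$$\Big|\int_\Omega g\,e^{\mathrm iKS}\Big|\le C_0B\,K^{1/8-d/(4096k)}.$$

*Proof.* Let $G_1,\dots,G_n$ be independent, with $\Pr[G_j\le s]=\exp(-e^{-s})$. For fixed $z$, the variables $e^{-z_j-G_j}$ are independent exponentials with rates $e^{z_j}$. Hence
$$\mathrm{Softmax}(z)_j=\Pr\big[z_j+G_j=\max_l(z_l+G_l)\big].\tag{5}$$
So $g=\mathbb E\,g_G$, where $g_G(x)$ is the value $v_j(x)$ at the index that maximizes $z_j(x)+G_j$. By Fubini's theorem, for almost every $G$ ties occur only on a null set of $x$. Fix such a $G$.

For $j\ge2$, let $P_j\subseteq\Omega$ be the set where $j$ is a maximizer among $2,\dots,n$. These polytopes partition $\Omega$ up to null sets, and each is defined by fewer than $m$ inequalities. With $q_j=z_1+G_1-z_j-G_j$, almost everywhere
$$g_G=\sum_{j\ge2}\mathbf 1_{P_j}\big(v_1\mathbf 1[q_j\ge0]+v_j\mathbf 1[-q_j\ge0]\big).$$
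By Lemma C.2 and Hölder's inequality,
$$\Big|\int_\Omega g_G\,e^{\mathrm iKS}\Big|\le C_0B\sqrt\eta\sum_j|P_j|^{1-\theta}\le C_0B\sqrt\eta\;n^\theta.$$
Here $n^\theta\le K^{1/8}$ and $\sqrt\eta=K^{-d/(4096k)}$. Averaging over $G$ finishes the proof. ∎

**Lemma C.4 (The Target).** If $d$ is large enough, then $\big|\int_\Omega f_d\,e^{\mathrm iKS}\big|\ge2K^{-3}$.

*Proof.* The function $\psi(t)=\int_0^1e^{\mathrm itx^3}dx$ satisfies $|\psi(t)|\le\min\{1,C_0|t|^{-1/3}\}$, as one sees by rescaling $x$. So the characteristic function $\psi^d$ of $S$ is at most $\min\{1,C_0|t|^{-5}\}$ in absolute value.

By Fourier inversion, $S$ has a $C^3$ density $\rho$, supported in $[0,d]$, whose derivatives up to order three are bounded by $C_0$. The variable $x_i^3$ has mean $1/4$ and variance $9/112$. The local limit theorem therefore gives $\rho(d/4)\ge d^{-1/2}$ for large $d$.

Three integrations by parts give
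$$\int_\Omega f_d\,e^{\mathrm iKS}=\int_{d/4}^\infty(s-d/4)\rho(s)e^{\mathrm iKs}ds=-\frac{\rho(d/4)\,e^{\mathrm iKd/4}}{K^2}+O\Big(\frac{d^2}{K^3}\Big).$$
Since $K\ge d^{24}$, the absolute value is at least $1/(2\sqrt d\,K^2)\ge2K^{-3}$. ∎

**Conclusion.** Take $K=\epsilon^{-1/3}$. Then $K\ge d^{24}$ and $n\le\epsilon^{-k}=K^{3k}$, so the lemmas apply. If $\|F-f_d\|_{L_1}\le\epsilon$, Lemmas C.4 and C.3 give
$$\epsilon\le\Big|\int_\Omega Fe^{\mathrm iKS}\Big|\le C_0HB\,\epsilon^{-1/24}\,\epsilon^{d/(12288k)}.\tag{6}$$
For large $d$, this implies $HB\ge\epsilon^{2-d/(12288k)}$. ∎

### C.3 Proof of the Upper Bound in Theorem 3.1

Let $f=\varphi(\sum_ig_i(x_i))$. Put $N=\lceil\epsilon^{-2}\rceil$ and $\kappa=\lfloor k/3\rfloor\ge k/6$.

**Step 1: Reduce to a few convex functions.** Interpolate $g_i$ linearly on $N$ equal intervals. The error is at most $3/N$, and the interpolant has the form
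$$\sum_{l=0}^{N-1}c_{il}\,\mathrm{ReLU}(x_i-l/N),\qquad|c_{il}|\le6.$$
Separating the signs of the $c_{il}$ writes it as $g_i^+-g_i^-$. On $[0,1]$, each $g_i^\pm$ is a maximum of $N$ affine functions and takes values in $[0,6N]$.

Split the coordinates into $\lceil d/\kappa\rceil$ blocks of size at most $\kappa$. Sum the $g_i^+$ over each block, and likewise the $g_i^-$. This gives functions $u_1,\dots,u_M$, where
$$M=2\lceil d/\kappa\rceil\le\min\{2d,\ 24d/k\}.$$
Each $u_r=\max_j\ell_{rj}$ is a maximum of at most $N^\kappa$ affine functions, with values in $[0,6Nd]$. Let $\Gamma(u)=\varphi(\sum_r\pm u_r)$, with the corresponding signs. Then
$$|f(x)-\Gamma(u(x))|\le3d/N.$$
The function $\Gamma$ is $1$-Lipschitz for the $\ell_1$ norm, and $\Gamma(0)=0$.

**Step 2: Use one head for each threshold vector.** Let $\Lambda=\{0,1/N,2/N,\dots,7Nd\}$. For $t\in\Lambda^M$ and $\beta>0$, define
$$s_t(x)=\Big(1+\sum_{r,j}e^{\beta(\ell_{rj}(x)-t_r)}\Big)^{-1}.$$
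This is an anchor head. One anchor has logit $0$ and value $1$, and the others have value $0$. It uses at most $1+MN^\kappa\le\epsilon^{-3\kappa}\le n$ anchors. To use exactly $n$, split one anchor into copies with a lower bias.

Let $\tilde u_r=\beta^{-1}\log\sum_je^{\beta\ell_{rj}}$. Take independent Gumbel variables $G_0,\dots,G_M$, and set
$$Y_r=\tilde u_r(x)+(G_r-G_0)/\beta.$$
By (5), $s_t(x)=\Pr[Y\le t]$, with the inequality taken coordinatewise. As $\beta\to\infty$, $Y$ tends to $u(x)$ in probability, uniformly in $x$.

**Step 3: Combine the heads.** Let $\Gamma_0$ equal $\Gamma$ on $\Lambda^M$ and $0$ elsewhere. Define
$$\gamma_t=\sum_{e\in\{0,1\}^M}(-1)^{e_1+\dots+e_M}\,\Gamma_0(t+e/N),\qquad\Gamma^*(y)=\sum_{t\in\Lambda^M,\ t\ge y}\gamma_t.$$
By telescoping, $\Gamma^*(y)$ is the value of $\Gamma$ at the least grid point $t\ge y$, or $0$ if there is none. The layer $F=\sum_t\gamma_ts_t$ satisfies
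$$F(x)=\mathbb E\,\Gamma^*(Y).$$
If $\|Y-u(x)\|_\infty\le1/N$, then $|\Gamma^*(Y)-\Gamma(u(x))|\le2M/N\le4d/N$. Since $\Gamma^*$ is bounded, a large enough $\beta$ gives
$$\|F-f\|_{L_\infty}\le8d/N\le\epsilon.$$

**Step 4: Count the heads.** We have $|\gamma_t|\le2^M\cdot7NdM$. Split $\gamma_ts_t$ into $\lceil|\gamma_t|\rceil$ equal heads, so that all values lie in $[-1,1]$. The total number of heads is at most
$$(2|\Lambda|)^M\cdot7NdM\le\epsilon^{-5M-3}\le\epsilon^{-123d/k}.\qquad∎$$

### C.4 Proofs of Theorems 3.3 and 3.4

Put $\delta=\epsilon/(32d^2)$ and
$$\tilde S(x)=\sum_{i=1}^d\Big(\frac{e^{\delta x_i}-1}\delta\Big)^3=\delta^{-3}\sum_{i=1}^d\sum_{j=0}^3(-1)^{3-j}\binom3je^{j\delta x_i}.$$
For $s\in[0,1]$ we have $s\le(e^{\delta s}-1)/\delta\le(1+\delta)s$. Hence $S\le\tilde S\le S+7\delta d$.

**Proof of Theorem 3.3.** The head $F_1$ has one anchor with logit $0$ and value $0$. For each pair $(i,j)$ it also has an anchor with logit $\log\delta+j\delta x_i$ and value $(-1)^{3-j}\binom3j\delta^{-4}$. Then
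$$F_1=\frac{\tilde S}{1+\delta\sum_{i,j}e^{j\delta x_i}}.$$
The denominator lies in $[1,1+8\delta d]$. So $|F_1-S|\le8\delta d^2=\epsilon/4$.

Let $u=F_1-d/4$, so that $|u|\le d$, and let $\beta=2/\epsilon$. The head $F_2$ has logits $0,\ \beta u,\ (\beta+\delta)u$ and values $0,\ -2/\delta,\ 2/\delta$. Its output is
$$\frac2\delta\tanh\Big(\frac{\delta u}2\Big)\cdot\frac\xi{1+\xi},\qquad\xi=e^{\beta u}(1+e^{\delta u}).$$
The first factor differs from $u$ by at most $\delta^2|u|^3/12\le\epsilon/4$. Moreover,
$$\Big|\frac{u\xi}{1+\xi}-\mathrm{ReLU}(u)\Big|\le2|u|e^{-\beta|u|}\le\frac1\beta=\frac\epsilon2.$$
The three errors add up to at most $\epsilon$. All weights are $O(\delta^{-4})$. ∎

**Proof of Theorem 3.4.** Write $\tilde S=U-V$, where $U$ and $V$ are each a sum of $2d$ exponentials with positive coefficients. By Jackson's theorem, some polynomial $p$ of degree $J=O(d/\epsilon)$ is within $\epsilon/2$ of $\mathrm{ReLU}(s-d/4)$ on $[0,d+1]$. Then
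$$|p(U-V)-f_d|\le3\epsilon/4.$$

For $a,b>0$, the function $R_{a,b}=(1+aU+bV)^{-1}$ is an anchor head with $4d+1$ anchors. Take its mixed forward difference of order $(i,j)$ in $(a,b)$, with step $\tau$ and base point $(\tau,\tau)$, and divide by $\tau^{i+j}$. As $\tau\to0$, the result converges uniformly on $\Omega$ to
$$(-1)^{i+j}(i+j)!\,U^iV^j.$$
So, for small $\tau$, some linear combination of the $(J+1)^2$ heads $R_{a\tau,b\tau}$, with $a,b\in\{1,\dots,J+1\}$, is within $\epsilon/4$ of $p(U-V)$. ∎

### C.5 Proofs of Theorems 4.1, 4.2 and 4.3

**Proof of Theorem 4.1.** We may assume $n\le\epsilon^{-\sqrt d}$. Use the notation of Appendix C.2, with $k=\sqrt d$ and $K=\epsilon^{-1/3}$. Fix all input tokens except the first, $x$, so that the $L_1(\Omega)$ error is at most $\epsilon$.

Column $j$ of $Z$ is $R_{1j}Lx$ plus a constant. So, within one head, the quadratic parts of all logits are multiples of the single form
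$$q(x)=(W_KLx)^\top W_QLx.$$
Expanding the product with $W_O$, the output is a sum of $nH$ functions of the form $\sum_jv_j\,\mathrm{Softmax}(z)_j$. In each of them, $z_j=\ell_j+c_jq$, the functions $\ell_j$ and $v_j$ are affine, and $|v_j|\le B$.

Apply (5) to one such function, and fix $G$ as in Lemma C.3. Let $\mathcal C_j$ be the set where index $j$ wins. Each of its $n-1$ defining constraints is affine, or has the form $q\ge a$, or has the form $q\le b$, with $a$ and $b$ affine. Add one constant lower bound and one constant upper bound for $q$ on $\Omega$, and remove repeated bounds.

For each lower bound $a$ and upper bound $b$, let $P_{j,a,b}$ be the subset of $\Omega$ on which:

- the affine constraints hold;
- $a$ is the largest lower bound and $b$ is the smallest upper bound;
- $a\le b$.

This polytope is defined by at most $n+2d=m-1$ inequalities. For fixed $j$, these polytopes cover $\mathcal C_j$ and overlap only in null sets. On $P_{j,a,b}$,
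$$\mathbf 1_{\mathcal C_j}=\mathbf 1[q-a\ge0]+\mathbf 1[b-q\ge0]-1.$$
There are at most $n^3$ triples $(j,a,b)$. By Lemma C.2, each of the $nH$ functions has correlation at most $C_0Bn^3\sqrt\eta$ with $e^{\mathrm iKS}$. As in (6),
$$\epsilon\le C_0Hn^4B\,\epsilon^{c\sqrt d}.$$
Hence $(HnB)^4\ge\epsilon^{2-c\sqrt d}$. ∎

**Proof of Theorem 4.2.** Let $K=d^{24}$. With $\psi$ as in Lemma C.4, for large $d$,
$$\Big|\int_\Omega\cos(KS)\,e^{\mathrm iKS}\Big|=\frac{|1+\psi(2K)^d|}2\ge\frac13.$$
So a layer with error at most $1/4$ has correlation at least $1/12$ with $e^{\mathrm iKS}$. Either $n>K^{3\sqrt d}$, or Lemma C.3 with $k=\sqrt d$ gives $HB\ge K^{\Omega(\sqrt d)}$.

For the construction, take $F_1$ from Appendix C.4 with $|F_1-S|\le\tau$, where $\tau=1/(16K)$. Follow it with an interpolation-selection head of Hu et al. For each $s\in\tau\mathbb Z\cap[-1,d+1]$, this head has logit $\beta(2us-s^2)$ on input $u$, and value $\cos(Ks)$.

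Its weights are proportional to $e^{-\beta(u-s)^2}$. Some anchor lies within $\tau/2$ of $u$. So for $\beta=C_0\tau^{-2}\log(d/\tau)$, the anchors farther than $\tau$ from $u$ have total weight at most $1/16$. The total error is at most $2K\tau+2/16=1/4$. ∎

**Proof of Theorem 4.3.** As $\beta\to\infty$, the head $\sum_ja_h\ell_{hj}\,\mathrm{Softmax}(\beta\ell_h)_j$ converges pointwise and boundedly to $a_h\max_j\ell_{hj}$. So Lemma C.3 holds for each maxout unit, and (6) follows unchanged. ∎

## References

- N. Amsel, G. Yehudai, J. Bruna (2024). On the benefits of rank in attention layers. arXiv:2407.16153.
- L. Brandolini, L. Colzani, G. Travaglini (1997). Average decay of Fourier transforms and integer points in polyhedra. *Ark. Mat.* 35.
- A. Carbery, J. Wright (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Math. Res. Lett.* 8.
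- A. Daniely (2017). Depth separation for neural networks. COLT.
- A. De, S. Nadimpalli, R. Servedio (2024). Gaussian approximation of convex sets by intersections of halfspaces. FOCS.
- F. de Feo (2026). Approximation theory for transformers. arXiv:2612.28866.
- R. Eldan, O. Shamir (2016). The power of depth for feedforward neural networks. COLT.
- I. Goodfellow, D. Warde-Farley, M. Mirza, A. Courville, Y. Bengio (2013). Maxout networks. ICML.
- M. Göös, T. Pitassi, T. Watson (2017). Query-to-communication lifting for BPP. FOCS.
- L. Gu, L. Yang, F. Zhou (2026). On the expressive power of transformers for maxout networks and continuous piecewise linear functions. arXiv:2603.03084.
- A. Hajnal, W. Maass, P. Pudlák, M. Szegedy, G. Turán (1993). Threshold circuits of bounded depth. *J. Comput. Syst. Sci.* 46.
- J. Y.-C. Hu, H. Liu, H.-Y. Chen, W. Wu, H. Liu (2025). Universal approximation with softmax attention. arXiv:2504.15956.
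- F. John (1948). Extremum problems with inequalities as subsidiary conditions. *Courant Anniversary Volume.*
- A. Klivans, R. O'Donnell, R. Servedio (2008). Learning geometric concepts via Gaussian surface area. FOCS.
- H. W. Lenstra (1983). Integer programming with a fixed number of variables. *Math. Oper. Res.* 8.
- H. Liu, J. Y.-C. Hu, Z. Song, H. Liu (2025). Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901.
- R. Paturi, P. Pudlák, F. Zane (1999). Satisfiability coding lemma. *Chicago J. Theoret. Comput. Sci.*
- V. V. Petrov (1975). *Sums of Independent Random Variables.* Springer.
- A. Pinkus (1999). Approximation theory of the MLP model in neural networks. *Acta Numerica* 8.
- R. Rajaraman, R. Sundaram, A. Tesfaye (2026). The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.
- C. Sanford, D. Hsu, M. Telgarsky (2023). Representational strengths and limitations of transformers. arXiv:2306.02896.
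- E. M. Stein (1993). *Harmonic Analysis.* Princeton University Press.
- J. Yellott (1977). The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. *J. Math. Psych.* 15.
- P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li (2025). The effect of attention head count on transformer approximation. arXiv:2510.06662.
- P. Yu, H. Jiang, Z. Bao, Q. Li (2026). InfoFlow: A framework for multi-layer transformer analysis. arXiv:2605.17930.
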